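\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\tw}{\mathfrak{t}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\non}{\operatorname{non}(\mathcal{N})}

\begin{document}
\parskip=.075in

\title[Order Types of Lexicographic Hierarchies]{Order Types of Hierarchies in Subjective Lexicographic Expected Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cruz Sanchez's lexicographic extension of Savage's theory sorts events into a linearly ordered hierarchy of levels, from more to less likely. We ask which orders occur. Under Martin's Axiom or the Continuum Hypothesis, an order of size at most the continuum $\cc$ occurs exactly when it has a first element, every element is followed by a copy of $\omega_1$, and every infinite decreasing sequence is preceded by a copy of the ordinal $\cc$. Without additional set-theoretic assumptions, we show that no hierarchy embeds in the real line, that hierarchies with fewer than $\cc$ levels are well-ordered, and that order-dense hierarchies exist. Every model with an order-dense hierarchy has a strict preference between two acts with no first level at which their expected utilities differ.
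\end{abstract}

\maketitle

\section{Introduction}

A lexicographic decision maker is usually pictured as holding a list of theories about the world. She consults the second when the first is refuted or leaves a tie, then the third, and so on. Cruz Sanchez \cite{CS} gives Savage-style axioms under which the list is replaced by a linearly ordered hierarchy of levels, each with its own belief and its own attitude toward risk. His representation theorem leaves the shape of this order open. He mentions that it may be uncountable or order-dense, and warns that on a dense order the lexicographic rule may have intransitive indifference. He gives no example of preferences satisfying the axioms.

We ask which linear orders are hierarchies. Can the levels be numbered $0,1,2,\dots$? Can they be indexed by a real degree of surprise? Can an agent with transitive preferences have a first theory but no second one?

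The answers are no, no and yes, and they come from a classification. Put more likely levels first, and let $\cc$ be the cardinality of the continuum. Theorem \ref{classification} states that, under Martin's Axiom, an order with at most $\cc$ elements is a hierarchy if and only if
\begin{itemize}
\item it has a first element,
\item every element is followed by a copy of $\omega_1$, and
\item every infinite decreasing sequence is preceded by a copy of the ordinal $\cc$.
\end{itemize}
Sufficiency is proved in ZFC, with beliefs that work for every assignment of risk attitudes to levels. Martin's Axiom is used only to get the full length $\cc$ in the necessity of the last condition. The question itself is sensitive to set theory: the order $\omega_1+\omega^*+\omega_1$ is a hierarchy if and only if the Continuum Hypothesis holds.

We also ask when the rule of \cite{CS} reduces to the familiar one, which compares two acts at the first level where they differ. By Theorem \ref{decisive}, this requires the hierarchy to begin with an infinite list. For the orders described above, an infinite initial list also suffices for such a model to exist. Thus the more liberal rule of \cite{CS} is indispensable for order-dense hierarchies.

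The restrictions have one main source. If $A_1,A_2,\dots$ are events, each infinitely more likely than the one before, then every infinite union of them is more likely still and must be given a level. This is also the difficulty in the construction, where the order is prescribed and no level may be added. We set some levels aside in advance and make them limits of later levels. They are chosen so that an event spread over a badly ordered set of levels is certain at an earlier one. This gives every event a level, and it also makes indifference transitive.

\subsection{Related Literature}

Blume, Brandenburger and Dekel \cite{BBD} axiomatize finite lists on finite state spaces. The ordering of events by conditional probability goes back to the dimensionally ordered measures of R\'enyi \cite{Renyi}; Krauss \cite{Krauss} and Dubins \cite{Dubins} treat the finitely additive case. The closest results to ours concern countable additivity. Spohn \cite{Spohn}, building on van Fraassen \cite{vF}, and Armstrong \cite{Armstrong} show that countably additive conditional probabilities are those generated by well-ordered families of countably additive probabilities. The well-ordered part of our construction is a version of the transfinite method used in that literature, which Armstrong credits to Carlson.

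Halpern \cite[Example 3.4]{Halpern} shows on the finite--cofinite algebra that well-ordering fails under finite additivity. Brickhill and Horsten \cite{BH} relate finitely additive conditional probabilities to non-Archimedean ones. They also discuss the prospect of probabilities that differ at no first degree of infinitesimality. These works do not determine which ill-founded orders occur on a $\sigma$-algebra, and we know of no work that does. Corollary \ref{fcp} answers this purely probabilistic question for orders of size at most $\cc$, under Martin's Axiom.

Our set-theoretic tools, almost disjoint families and towers, are standard \cite{Blass}. The use of an almost disjoint family to find a null set is classical; see Whitley \cite{Whitley}. Condition (S1) below is an analogue of left separation in topology, whose well-order types are studied by Soukup and Stanley \cite{SS}.

Section \ref{setting} describes the model, Section \ref{results} states the results, and Section \ref{conclusion} says what is left open. Appendix \ref{proofs} contains the shorter deferred proofs and Appendix \ref{construction} the main construction.

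\section{Setting and Axioms}\label{setting}

Let $\Sigma$ be a $\sigma$-algebra of events on a state space $S$, and let $O$ be a set of outcomes. Acts are measurable maps $S\to O$ with finite range. Probabilities are finitely additive unless stated otherwise. A probability $P$ \emph{charges} $A$ if $P(A)>0$. It is \emph{convex-valued} if every event $A$ has subevents of every probability in $[0,P(A)]$.

The primitives in \cite{CS} are weak orders $\succsim$ and $\succsim_A$, $A\in\Sigma$, on acts. An event $B\subseteq A$ is \emph{null at $A$} if $\succsim_A$ equals $\succsim_{A\setminus B}$. Axiom $P1\frac12$ makes $\succsim_A$ depend only on outcomes in $A$. Axioms $P2\frac12$ to $P6\frac12$ are Savage's postulates \cite{Savage} for these preferences: the sure-thing principle, a common ranking of outcomes, prize-independent ranking of bets, nondegeneracy, and small-event continuity.\footnote{Following Savage, we read the first clause of $P2\frac12$ as an implication from the two parts to the whole, and the prizes in $P4\frac12$ as strictly ranked. The displays in \cite{CS} have a biconditional and weak rankings, which we take to be misprints.} There are two further axioms.
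\begin{itemize}
\item[$SE$.] There is a family $\mathcal E$ of nonempty events with two properties. An event null at every member of $\mathcal E$ containing it is null at every event containing it. If $E\in\mathcal E$ and $E\subseteq A$, then $E$ or $A\setminus E$ is null at $A$.
\item[$P0\frac12$.] $f\succsim g$ if and only if every $E\in\mathcal E$ with $g\succ_E f$ is contained in some $E'\in\mathcal E$ with $f\succ_{E'}g$.
\end{itemize}
We work with the representation of these axioms.

\begin{definition}[levels]
A \emph{full conditional probability} assigns to each nonempty event $A$ a probability $P(\cdot\mid A)$ with $P(A\mid A)=1$, such that $P(A\mid C)=P(A\mid B)P(B\mid C)$ whenever $A\subseteq B\subseteq C$ and $B\neq\emptyset$. The relation $P(A\mid A\cup B)>0$ is a weak order on nonempty events. Its equivalence classes are the \emph{levels}. We write $\ell(A)$ for the level of $A$, and put $\ell(A)\le\ell(B)$ when $P(A\mid A\cup B)>0$.
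\end{definition}

Thus $\ell(A)<\ell(B)$ is the relation $A\gg B$ of \cite{CS}. For nonempty events the chain rule gives
\[
\ell(A\cup B)=\min\{\ell(A),\ell(B)\},
\]
and, when $B\subseteq A$, $P(B\mid A)>0$ if and only if $\ell(B)=\ell(A)$.

\begin{definition}[level system]
A \emph{level system} on a linear order $L$ is a family $(P_\alpha)_{\alpha\in L}$ of probabilities on $\Sigma$ such that:
\begin{itemize}
\item[(S1)] each $\alpha$ has a \emph{top event} $E_\alpha$, with $P_\alpha(E_\alpha)=1$ and $P_\beta(E_\alpha)=0$ for all $\beta<\alpha$;
\item[(S2)] for each nonempty event $A$ there is a first $\alpha$ with $P_\alpha(A)>0$.
\end{itemize}
\end{definition}

Conditioning the first $P_\alpha$ that charges $A$ gives a full conditional probability. We identify its levels with $L$.

\begin{definition}[model]
Take a convex-valued level system and nonconstant functions $u_\alpha:O\to\mathbb R$ that all induce the same ranking of $O$. Put
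\[
\Delta_\alpha(f,g)=\int\big(u_\alpha(f)-u_\alpha(g)\big)\,dP_\alpha .
\]
Say that $f$ \emph{leads} $g$ if, for some $\alpha$, $\Delta_\alpha(f,g)>0$ and $\Delta_\beta(f,g)\geq0$ for all $\beta<\alpha$. Define
\begin{equation}\label{rule}
f\succsim g\quad\Longleftrightarrow\quad g\text{ does not lead }f.
\end{equation}
These data form a \emph{model} if $\succsim$ is a weak order. A linear order is a \emph{hierarchy} if it indexes a model on some $(S,\Sigma)$. A model is \emph{decisive} if, for all $f$ and $g$, the set $\{\alpha:\Delta_\alpha(f,g)\ne0\}$ is empty or has a first element.
\end{definition}

Lemma \ref{axioms} checks that models correspond to the preferences satisfying the axioms, with $L$ the set of nontrivial classes of \cite{CS}. Every nonempty event in a model splits into two nonempty events. So $\Sigma$ has no atoms; in particular, it is not the Borel $\sigma$-algebra of a metric space.

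We identify cardinals with initial ordinals. A \emph{copy of $\kappa$} is a subset of order type $\kappa$. For subsets of $L$, we write $X<Y$, and say that $X$ \emph{precedes} $Y$ or $Y$ \emph{follows} $X$, if every element of $X$ is smaller than every element of $Y$. The reverse of an order $I$ is $I^*$, and $+$ is concatenation. Our conditions on $L$ are:
\begin{itemize}
\item[(L1)] $L$ has a first element;
\item[(L2$_\kappa$)] every element is followed by a copy of $\kappa$;
\item[(L3$_\kappa$)] every infinite strictly decreasing sequence is preceded by a copy of $\kappa$.
\end{itemize}

Two sets are \emph{almost disjoint} if their intersection is finite. Every countably infinite set has $\cc$ pairwise almost disjoint infinite subsets. The \emph{tower number} $\tw$ is the least length of a sequence of infinite subsets of $\N$, decreasing modulo finite sets, such that no infinite set is contained modulo finite sets in all of them. One has $\aleph_1\le\tw\le\cc$. Martin's Axiom, and in particular the Continuum Hypothesis, gives $\tw=\cc$. The least size of a set of reals that is not Lebesgue null is $\non$. See \cite{Blass} for these facts. We work in ZFC and state $\tw=\cc$ wherever it is assumed.

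\section{Results}\label{results}

We start with the restrictions, which are proved in Appendix \ref{proofs}.

\begin{theorem}\label{necessity}
Let $L$ be the order of levels of a full conditional probability on a $\sigma$-algebra $\Sigma$.
\begin{itemize}
\item[(a)] $L$ satisfies \textup{(L1)} and \textup{(L3$_\tw$)}.
\item[(b)] If $\Sigma$ has no atoms, the levels of the subevents of any nonempty event contain a copy of $\omega_1$. Hence \textup{(L2$_{\omega_1}$)} holds.
\item[(c)] If the conditional probability comes from a level system, every infinite strictly decreasing sequence is preceded by at least $\cc$ levels.
\end{itemize}
\end{theorem}

The converse direction is proved in Appendix \ref{construction}. Write $W$ for the largest well-ordered initial segment of $L$, and put $M=L\setminus W$. The set $M$ has no first element.

\begin{theorem}[Realization]\label{realization}
Let $L$ satisfy \textup{(L1)}, \textup{(L2$_{\omega_1}$)} and one of the following:
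\begin{itemize}
\item[(i)] $L$ is well-ordered;
\item[(ii)] $|L|\le\cc$ and \textup{(L3$_\cc$)} holds;
\item[(iii)] \textup{(L2$_\kappa$)} and \textup{(L3$_\kappa$)} hold for a cardinal $\kappa=\kappa^{\aleph_0}\ge|L|$.
\end{itemize}
Then there is a convex-valued level system on $L$ that forms a model with every family of nonconstant, ordinally equivalent utility indices. If $W$ is infinite, it can be chosen so that all these models are decisive.
\end{theorem}

\begin{theorem}[Classification]\label{classification}
Let $L$ be a linear order.
\begin{itemize}
\item[(a)] Suppose that $L$ is well-ordered or $|L|<\cc$. Then $L$ is a hierarchy if and only if its order type is $\omega_1\cdot\eta$ for an ordinal $\eta\ge1$.
\item[(b)] Suppose that $\tw=\cc$ and $|L|\le\cc$. Then $L$ is a hierarchy if and only if it satisfies \textup{(L1)}, \textup{(L2$_{\omega_1}$)} and \textup{(L3$_\cc$)}.
\end{itemize}
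\end{theorem}

\begin{proof}
By Theorem \ref{necessity}(c), a hierarchy with fewer than $\cc$ levels is well-ordered. A nonzero ordinal $\omega_1\cdot\eta+\xi$ with $\xi<\omega_1$ satisfies (L2$_{\omega_1}$) exactly when $\xi=0$. Both parts now follow from Theorems \ref{necessity} and \ref{realization}.
\end{proof}

Parts (a) and (b) of Theorem \ref{necessity} use only the conditional probabilities supplied by $P1\frac12$ to $P6\frac12$. So in the range of Theorem \ref{classification}(b), the axioms $SE$ and $P0\frac12$ put no further restriction on the order type.

\begin{corollary}\label{examples}
No hierarchy embeds in the real line. Order-dense hierarchies exist, and their least cardinality is $\cc$. Every linear order is an interval of some hierarchy. The order $\omega_1+\omega^*+\omega_1$ is a hierarchy if and only if $\cc=\aleph_1$.
\end{corollary}

\begin{proof}
The real line contains no copy of $\omega_1$. Let $D$ consist of $\cc$ consecutive copies of $\Q$, and let $L$ be a point followed by copies of $D$ arranged in type $\omega_1^*$. Then $L$ is dense and Theorem \ref{realization}(ii) applies. Smaller dense orders are excluded by Theorem \ref{classification}(a). For any order $I$, Theorem \ref{realization}(iii) applies to $\kappa+I+\kappa$ with $\kappa=2^{|I|+\aleph_0}$. The last claim follows from the two parts of Theorem \ref{classification}.
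\end{proof}

We turn to the rule of first difference. The next theorem shows that the condition on $W$ in Theorem \ref{realization} is necessary.

\begin{theorem}[First differences]\label{decisive}
In a decisive model, $W$ is infinite. In every model with finite $W$, and so in every model with an order-dense hierarchy, there are acts $f\succ g$ with no first level at which their expected utilities differ.
\end{theorem}

\begin{proof}
Suppose that the model is decisive and $W$ is finite. By Theorem \ref{necessity}(b), $M\neq\emptyset$. Every countable subset of $M$ is preceded by an element of $M$. Indeed, take a decreasing sequence in $M$ whose $n$th term is below the $n$th element of the subset, and apply (L3$_\tw$).

Take $S$ as the top event of the first level. The events
\[
E_\alpha\setminus\bigcup\{E_\beta:\beta\in W,\ \beta>\alpha\},\qquad\alpha\in W,
\]
partition $S$, and each has probability one at its own level. Working inside each of them, we can halve any event for all levels of $W$ at once. This gives successively finer partitions $\pi_k$ of $S$ into $2^k$ cells, each of probability $2^{-k}$ at every level of $W$.

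Compare bets on two cells of the same $\pi_k$. By decisiveness, the cells have equal probability at all levels, or they first differ at a level in $M$. There are countably many pairs of cells, so some $m\in M$ precedes all these first differences. Choose cells $C_k\in\pi_k$ with $C_1\supseteq C_2\supseteq\cdots$. Then $P_\alpha(C_k)=2^{-k}$ for all $\alpha\le m$.

Now take levels $m>\alpha_1>\alpha_2>\cdots$ and put $B=\bigcup_k(C_k\cap E_{\alpha_k})$. Each $\alpha_k$ charges $B$, so $\beta=\ell(B)$ precedes all of them. For every $k$,
\[
0<P_\beta(B)\le\sum_{i<k}P_\beta(E_{\alpha_i})+P_\beta(C_k)=2^{-k},
\]
a contradiction.

So if $W$ is finite, some two acts differ at some level but at no first one. They are strictly ranked by Lemma \ref{transitive}.
\end{proof}

Three complements follow, with proofs in Appendix \ref{proofs}. The first drops preferences and allows atoms.

\begin{corollary}\label{fcp}
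Assume $\tw=\cc$. A linear order of size at most $\cc$ is the order of levels of a full conditional probability on some $\sigma$-algebra if and only if it satisfies \textup{(L1)} and \textup{(L3$_\cc$)}.
\end{corollary}

The second treats countably additive beliefs. Well-ordering is known in this case \cite{Spohn,Armstrong}, and we identify the ordinals.

\begin{theorem}\label{countable}
The hierarchies of models in which every $P_\alpha$ is countably additive are exactly the orders of type $\non\cdot\eta$ with $\eta\ge1$ an ordinal.
\end{theorem}

The third shows that the size restriction in Theorem \ref{classification}(b) cannot simply be deleted.

\begin{proposition}\label{large}
Let $\lambda=(2^{2^{\cc}})^+$. The order $\cc+\lambda^*+\cc$ satisfies \textup{(L1)}, \textup{(L2$_\cc$)} and \textup{(L3$_\cc$)}, but it is not a hierarchy.
\end{proposition}

\section{Conclusion}\label{conclusion}

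Requiring Savage's postulates conditionally on every nonempty event of a $\sigma$-algebra rules out countable and real-indexed hierarchies. It still permits order-dense ones, with transitive preferences and freely varying risk attitudes, provided that the rule of first difference is given up.

Two parts of the classification remain open. When $\tw<\cc$, our necessary and sufficient conditions for orders of size exactly $\cc$ leave a gap between (L3$_\tw$) and (L3$_\cc$). For larger orders that are not well-ordered, Theorem \ref{realization}(iii) gives a sufficient condition and Proposition \ref{large} exhibits a further obstruction, but we have no characterization.

\appendix

\section{Proofs}\label{proofs}

\begin{lemma}\label{axioms}
Preferences satisfying $P0\frac12$ to $P6\frac12$ and $SE$ are represented by a model indexed by their nontrivial classes. Every model arises in this way.
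\end{lemma}

\begin{proof}
Theorems 1 and 2 of \cite{CS} give a convex-valued full conditional probability whose levels are the nontrivial classes. They also give indices $u_\alpha$ such that $\succsim_A$ is expected utility for $u_{\ell(A)}$ and $P(\cdot\mid A)$. The indices are nonconstant and ordinally equivalent by $P3\frac12$ and $P5\frac12$. For any preferences of this form, $B$ is null at $A$ exactly when $P(B\mid A)=0$.

By $SE$, every nonempty event lies in a member of $\mathcal E$ of the same level. Also $P(E\mid A)=1$ whenever $E\in\mathcal E$ lies in an event $A$ of the same level. Taking $A$ to be a union of two members, we see that all members of level $\alpha$ have the same conditional probability $P_\alpha$. For each $\beta\le\ell(A)$, the event $A$ lies in a member of level $\beta$, and it is non-null there exactly when $\beta=\ell(A)$. This gives (S1) and (S2). It also shows that the members containing a given $E$ have exactly the levels $\beta\le\ell(E)$. So $P0\frac12$ is the rule \eqref{rule}.

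Conversely, given a model, let $\succsim_A$ be represented by $\int_Au_{\ell(A)}(f)\,dP_{\ell(A)}$, and let $\succsim_\emptyset$ be total indifference. This integral is the sum of the corresponding integrals for those of $B$ and $A\setminus B$ that have level $\ell(A)$, which gives $P2\frac12$. Convex-valuedness gives $P6\frac12$. Axioms $P1\frac12$ and $P3\frac12$ to $P5\frac12$ are immediate. The family $\mathcal E=\{E\ne\emptyset:P_{\ell(E)}(E)=1\}$ contains $A\cup E_{\ell(A)}$ for every nonempty $A$, and it satisfies $SE$. As before, $P0\frac12$ is \eqref{rule}.
\end{proof}

\begin{lemma}\label{tower}
Fix a full conditional probability and disjoint nonempty events $A_n$, $n\in\N$. Put $A_X=\bigcup_{n\in X}A_n$, and suppose that $\ell(A_X)<\ell(A_n)$ for every infinite $X$ and every $n$. Then $\{\ell(A_X):X\text{ infinite}\}$ contains a copy of $\tw$. In a level system this set has cardinality $\cc$.
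\end{lemma}

\begin{proof}
Let $X$ and $Y$ be infinite. If $Y\setminus X$ is finite, then $\ell(A_Y)\ge\ell(A_{X\cup Y})=\ell(A_X)$. The probability $Y\mapsto P(A_Y\mid A_X)$ vanishes on finite sets, so it charges only countably many members of an almost disjoint family. Hence $X$ has an infinite subset $Y$ with $\ell(A_Y)>\ell(A_X)$.

Define $X_\xi$ for $\xi<\tw$ by recursion. Take an infinite $X$ contained modulo finite sets in all earlier terms, and choose an infinite $X_\xi\subseteq X$ with $\ell(A_{X_\xi})>\ell(A_X)$. The levels $\ell(A_{X_\xi})$ are strictly increasing.

In a level system, let $X$ range over an almost disjoint family of size $\cc$. A level that precedes all $\ell(A_n)$ charges only countably many of these $A_X$. So they occupy $\cc$ levels.
\end{proof}

\begin{proof}[Proof of Theorem \ref{necessity}]
The first level is $\ell(S)$. Given levels $\alpha_1>\alpha_2>\cdots$, choose an event of each level and remove from it the events chosen earlier. This leaves disjoint events $A_n$ with $\ell(A_n)=\alpha_n$. For infinite $X$, the level of $A_X$ precedes every $\alpha_n$. Lemma \ref{tower} gives (a) and (c).

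For (b), fix a nonempty event $A$ and a state $s\in A$. Splitting at successor stages and intersecting at limit stages, we get a strictly decreasing $\omega_1$-sequence of subevents of $A$ containing $s$. Its successive differences are $\aleph_1$ disjoint nonempty subevents of $A$.

Suppose that these have uncountably many levels. If the levels are well-ordered, they contain a copy of $\omega_1$. If not, apply Lemma \ref{tower} to a sequence of the events with decreasing levels.

Otherwise uncountably many of the events share a level. Fix one of them, $B$. There are $\varepsilon>0$ and infinitely many others, $A_n$, with $P(A_n\mid A_n\cup B)\ge\varepsilon$. Let $X$ be infinite and $C=A_X\cup B$. The chain rule gives $P(A_n\mid C)\ge\varepsilon P(B\mid C)$ for all $n\in X$, so $P(B\mid C)=0$. Thus $\ell(A_X)<\ell(B)=\ell(A_n)$, and Lemma \ref{tower} applies again.
\end{proof}

\begin{lemma}\label{transitive}
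For a convex-valued level system with nonconstant, ordinally equivalent indices, \eqref{rule} is a weak order if and only if, whenever some $\Delta_\alpha(f,g)$ is nonzero, one of $f$ and $g$ leads the other.
\end{lemma}

\begin{proof}
Leading is asymmetric and transitive, as one sees by taking the earlier of two witnessing levels. Under the stated condition, $f\succsim g$ means that $f$ leads $g$ or ties with it at every level. This is a weak order.

Conversely, suppose that $\Delta_\alpha(f,g)\ne0$ and neither act leads. Then every level with a nonzero difference is preceded by one with the opposite sign. By Theorem \ref{necessity}(b), there is a nonempty event $A$ with $\ell(A)>\alpha$, and we may shrink it so that $f$ is constant on it. Obtain $f'$ by replacing this constant with an outcome of different utility. One of $f$ and $f'$ leads the other. But $\Delta_\beta(f',g)=\Delta_\beta(f,g)$ for $\beta\le\alpha$, so neither of $f'$ and $g$ leads. Hence $f\sim g\sim f'$, and transitivity fails.
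\end{proof}

\begin{proof}[Proof of Corollary \ref{fcp}]
Necessity is Theorem \ref{necessity}(a). For sufficiency we build a level system on $L$. If $L$ is well-ordered, use the point masses on the power set of $L$. So assume $M\ne\emptyset$.

First consider an order $K+T$, where $K$ has type $\cc$ and $\aleph_0\le|T|\le\cc$. Use the power set of $T$, and give each $\alpha\in T$ its point mass. List the countably infinite subsets of $T$ as $(X_\gamma)_{\gamma\in K}$. Recursively choose an infinite $Y_\gamma\subseteq X_\gamma$ belonging to no earlier $\mathcal U_{\gamma'}$, and a nonprincipal ultrafilter $\mathcal U_\gamma$ on $T$ containing $Y_\gamma$. This is possible because each of the fewer than $\cc$ earlier ultrafilters contains at most one member of an almost disjoint family. Let $P_\gamma$ be the two-valued probability of $\mathcal U_\gamma$. Singletons and the sets $Y_\gamma$ are top events. Finite sets are charged at finitely many levels, and infinite sets are charged in $K$. So this is a level system. It settles the case $|W|\ge\cc$.

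If $|W|<\cc$, every countable subset of $M$ is preceded by a copy of $\cc$ inside $M$; see the proof of Lemma \ref{skeleton}. Take copies $K<K'<K''$ of $\cc$ in $M$, and let $T$ be the set of levels following $K'$. The order $L\setminus(K\cup T)$ satisfies (L1) and has $K'$ as a cofinal subset. It satisfies (L3$_\cc$), since the required copies can be taken before $\min K$. By Theorem \ref{realization} it carries a level system, and so does $K\cup T$. The disjoint union of the two state spaces carries a level system on $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{countable}]
Put $\kappa=\non$, an uncountable cardinal. Suppose the beliefs are countably additive. If $\alpha_1>\alpha_2>\cdots$, the level of $\bigcup_nE_{\alpha_n}$ charges this union but none of its terms, which is impossible. So $L$ is well-ordered.

Repeated halving gives a measurable map $E_\alpha\to[0,1]$ that is uniformly distributed under $P_\alpha$. Its range is not Lebesgue null, so it has at least $\kappa$ nonempty fibers. Their levels follow $\alpha$, and each level charges only countably many of them. Hence every level has at least $\kappa$ successors, and the type of $L$ is a multiple of $\kappa$.

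Conversely, take a non-null $Z\subseteq(0,1)$ of size $\kappa$. Normalized outer Lebesgue measure is a countably additive probability $m$ on the relatively Borel subsets of $Z$, and its distribution function is continuous. Let $S$ be the set of finitely supported maps $\kappa\to Z\cup\{0\}$, with the $\sigma$-algebra generated by the coordinates. Since $|S|=\kappa$, we can choose states $s_\xi$, $\xi<\kappa$, so that $s_\xi$ is supported below $\xi$ and each state is listed uncountably often.

Let $P_\xi$ be the law of $s_\xi$ with coordinate $\xi$ replaced by a draw from $m$. It is countably additive and convex-valued, with top event $\{x:x(\xi)\ne0\}$. A nonempty event $A$ depends on countably many coordinates. For $\xi$ outside these with $s_\xi\in A$, we have $P_\xi(A)=1$. This gives a level system of type $\kappa$. A disjoint union of $\eta$ copies, with the levels concatenated, has type $\kappa\cdot\eta$. It forms a model by Lemma \ref{transitive}.
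\end{proof}

\begin{proof}[Proof of Proposition \ref{large}]
The three conditions are clear. Suppose that there is a model, and let $\mathcal Q$ be the set of the $\cc$ beliefs at levels outside $\lambda^*$. Since $\lambda^*$ contains no copy of $\omega_1$, Theorem \ref{necessity}(b) shows that every nonempty event is charged by some $Q\in\mathcal Q$.

The Erd\H{o}s--Rado theorem \cite{ER} says that, for infinite $\mu$, any coloring of the pairs from $(2^\mu)^+$ with $\mu$ colors is constant on the pairs from a set of size $\mu^+$. Apply it with $\mu=2^\cc$ to $\lambda$ distinct top events. We obtain distinct events $(E_i)_{i\in I}$, with $|I|>\cc$, such that for each $Q\in\mathcal Q$ the numbers $Q(E_i)$ and $Q(E_i\cap E_j)$, $i\ne j$, do not depend on the indices.

Regard $Q$ as a countably additive measure on the Stone space of $\Sigma$, and let $e_i\in L^2(Q)$ be the indicator of $E_i$. The averages of the $e_i$ over finite sets $F$ and $G$ are at squared distance at most $1/|F|+1/|G|$. So they converge, as $|F|\to\infty$, to some $\phi$ with $0\le\phi\le1$. The vectors $e_i-\phi$ are orthogonal and bounded. By Bessel's inequality,
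\begin{equation}\label{bessel}
\sum_{i\in I}\langle h,e_i-\phi\rangle^2<\infty\qquad\text{for every }h\in L^2(Q).
\end{equation}
Take for $h$ the indicators of $\{\phi=0\}$ and $\{\phi=1\}$. It follows that, for all but countably many $i$, $e_i=\phi$ almost everywhere on both sets.

Choose $i\neq j$ that are exceptional for no $Q\in\mathcal Q$, labeled so that there is a state $s\in E_i\setminus E_j$. There is a countably infinite $J\subseteq I$ such that $s$ lies in all $E_n$, $n\in J$, or in none. Let $C$ be the event consisting of the states in $E_i\setminus E_j$ with the same property as $s$. Fix $Q$. By \eqref{bessel}, $\int_C\phi\,dQ=\lim_{n\in J}Q(C\cap E_n)$. In the first case $\phi=1$, and hence $e_j=1$, almost everywhere on $C$. In the second case $\phi=0$, and hence $e_i=0$, almost everywhere on $C$. Either way $Q(C)=0$. So no $Q\in\mathcal Q$ charges the nonempty event $C$, a contradiction.
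\end{proof}

\section{Proof of the Realization Theorem}\label{construction}

In case (ii) put $\kappa=\cc$. Let $V$ consist of the first element of $L$ if $W$ is finite, and of the first $\omega$ elements otherwise. We call its members \emph{base levels}. A well-ordered set $R$ of \emph{reserved levels} will ensure that every nonempty event is charged. The remaining levels are \emph{free}. Some of the free levels, called \emph{guards}, will supply first charging levels and transitivity.

\subsection{Dividing the order}

If $M=\emptyset$, put $R=L\setminus V$ and let $r$ be the identity on $R$. There are then no free levels, and all statements about them below are vacuous. Otherwise we use the following lemma.

\begin{lemma}\label{skeleton}
Suppose $M\neq\emptyset$. There are an ordinal $\theta\geq1$, copies $K_\delta\subseteq L\setminus V$ of $\kappa$ for $\delta<\theta$, a set $R\subseteq M$, and a map $r:L\setminus V\to R$ such that:
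\begin{itemize}
\item[(a)] every $K_\delta$ precedes $R$, $K_{\delta'}<K_\delta$ for $\delta<\delta'$, and every countable subset of $M$ follows some $K_\delta$;
\item[(b)] $R$ is well-ordered, and its type is a positive multiple of $\omega_1$;
\item[(c)] $r(\alpha)\ge\alpha$, $r$ is the identity on $R$, and its fibers have size at most $\cc$;
\item[(d)] if $\theta>1$, then $r$ is injective on the levels of its domain that precede $R$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\tau=\omega_1$ in case (ii) and $\tau=\kappa$ in case (iii). If $|W|\ge\kappa$, take $\theta=1$, a copy $K_0\subseteq W\setminus V$ of $\kappa$, and a copy $R_0\subseteq M$ of $\tau$.

Suppose $|W|<\kappa$. Given a countable subset of $M$, choose a strictly decreasing sequence in $M$ whose $n$th term is below the $n$th element of the subset. By (L3$_\kappa$), a copy of $\kappa$ precedes this sequence, and its part in $M$ is still a copy of $\kappa$. So every countable subset of $M$ is preceded by a copy of $\kappa$ inside $M$.

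Fix a copy $R_0\subseteq M$ of $\kappa$. As long as some element of $M$ precedes $R_0$ and all the copies chosen so far, choose the next copy $K_\delta\subseteq M$ before that element. Each copy has a first element and $M$ has none, so this stops at a limit ordinal $\theta$. A countable $X\subseteq M$ is preceded by some $m\in M$. Since the process has stopped, some $K_\delta$ has an element at most $m$. Then $K_{\delta+1}<X$.

In both cases, extend $R_0$ to $R$ by appending copies of $\tau$, each following all the previous ones, until their union is cofinal in $L$. Then (a) and (b) hold, and every level is followed by at least $\tau$ members of $R$.

It remains to define $r$ off $R$. In case (ii), the bound on fibers is automatic. If $\theta>1$, map the levels preceding $R$ injectively into $R_0$. Map each remaining $\alpha$ to any later member of $R$. In case (iii), list the free levels in type at most $\kappa$ and choose distinct values $r(\alpha)>\alpha$ by recursion.
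\end{proof}

\subsection{States and preliminary beliefs}

A \emph{scale} for a probability $P$ is an increasing family of events $(C_t)_{t\in[0,1]}$ with $P(C_t)=t$. A probability with a scale is convex-valued, since $t\mapsto P(A\cap C_t)$ is continuous.

Every countably infinite set $N$ carries a probability $d_N$ on its power set that has a scale and vanishes on finite sets. To see this, identify $N$ with $\Q\cap[0,1]$ and take a limit, along a nonprincipal ultrafilter, of the uniform distributions on $\{1/n,\dots,n/n\}$.

\begin{lemma}\label{base}
There are probabilities $(\nu_\alpha)_{\alpha\in V}$ on the power set of $\Q$, having scales and satisfying \textup{(S1)}, and an ultrafilter $p$ on $\Q$, such that every $J\in p$ is charged by some $\nu_\alpha$. If $V$ is infinite, every $J\in p$ has $\nu_\alpha(J)=1$ for some $\alpha$.
\end{lemma}

\begin{proof}
If $V$ is a singleton, take $d_\Q$ and an ultrafilter containing its sets of probability one.

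Otherwise, by Zorn's lemma, let $\mathcal I$ be maximal among the ideals of subsets of $\Q$ that contain no interval. Here intervals are nonempty and open. By maximality, for every $J\notin\mathcal I$ there is an interval $U$ with $U\setminus J\in\mathcal I$. For each interval $U$, choose an ultrafilter $p_U$ that contains $U$ and is disjoint from $\mathcal I$. Put $p=p_\Q$.

Enumerate $\Q$ as $(q_n)$, let $U_{n,k}=(q_n+\frac1{k+1},q_n+\frac1k)$ for $k\in\N=\{1,2,\dots\}$, and put
\[
\nu_n(J)=d_\N\{k:J\in p_{U_{n,k}}\}.
\]
A scale $(C_t)$ for $d_\N$ gives the scale $\bigcup_{k\in C_t}U_{n,k}$ for $\nu_n$. This probability vanishes on $\mathcal I$ and gives probability one to every interval around $q_n$. So a small interval around $q_n$ is a top event. If $J\in p$, choose $U$ with $U\setminus J\in\mathcal I$ and $n$ with $q_n\in U$. Then $\nu_n(J)=1$.
\end{proof}

Cut $R$ into consecutive pieces of type $\omega_1$. A \emph{state} is a pair $(q,x)$, where $q\in\Q$ and $x:R\to\N\cup\{0\}$ has finite support contained in a single piece. A set of states is an \emph{event} if, for some countable $C\subseteq R$, membership in it depends only on $q$ and $x|_C$. The events form a $\sigma$-algebra. We write $q$ for the state $(q,0)$, put $A^0=\{q\in\Q:(q,0)\in A\}$, and let $s[\rho,k]$ be $s$ with coordinate $\rho$ set to $k$.

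Exactly $\aleph_1$ states are supported in a given piece. So we can choose states $s_\rho$, $\rho\in R$, such that $s_\rho$ is supported on the predecessors of $\rho$ in its piece, and every state equals $s_\rho$ for uncountably many $\rho$.

Identify $\N$ with the set of finite binary strings. For an infinite binary sequence $z$, let $N(z)\subseteq\N$ be its set of initial segments. The sets $N(z)$ are pairwise almost disjoint. Since the fibers of $r$ have size at most $\cc$, we can choose sequences $z_\alpha$, $\alpha\in L\setminus V$, with $\alpha\mapsto(r(\alpha),z_\alpha)$ injective. Put
\[
N_\alpha=N(z_\alpha),\qquad d_\alpha=d_{N_\alpha},\qquad H_\alpha=\{(q,x):x(r(\alpha))\in N_\alpha\}.
\]
Define
\begin{align*}
P_\alpha(A)&=\nu_\alpha(A^0)&&\text{for }\alpha\in V,\\
P_\rho(A)&=d_\rho\{k\in N_\rho:s_\rho[\rho,k]\in A\}&&\text{for }\rho\in R,\\
\mu_\alpha(A)&=\lim_{q\to p}d_\alpha\{k\in N_\alpha:q[r(\alpha),k]\in A\}&&\text{for free }\alpha.
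\end{align*}
Each of these probabilities inherits a scale through one coordinate, so it is convex-valued. The value $\mu_\alpha(A)$ depends only on the trace of $A$ on the countable set
\[
\Pi_\alpha=\{q[r(\alpha),k]:q\in\Q,\ k\in N_\alpha\}.
\]

\begin{lemma}\label{elementary}
\textup{(a)} $P_\rho(H_\rho)=1$ for reserved $\rho$, and $\mu_\alpha(H_\alpha)=1$ for free $\alpha$. For every $\alpha\in L\setminus V$, the event $H_\alpha$ is null for the base levels, for each $P_\rho$ with $\rho<\alpha$ reserved, and for each $\mu_\beta$ with $\beta\neq\alpha$ free.

\textup{(b)} Every nonempty event has probability one at some reserved level.
\end{lemma}

\begin{proof}
The first two equalities hold by definition. The set $H_\alpha^0$ is empty. If $\rho<\alpha$, then $\rho<r(\alpha)$, so coordinate $r(\alpha)$ of $s_\rho[\rho,k]$ is zero. If $\beta\ne\alpha$, then either $r(\beta)\ne r(\alpha)$ or $N_\beta\cap N_\alpha$ is finite. This proves (a).

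For (b), choose $\rho$ with $s_\rho\in A$ outside a countable set of coordinates that determines $A$. Then $s_\rho[\rho,k]\in A$ for every $k$.
\end{proof}

\subsection{Guards}

For an event $A$, put
\[
T(A)=\{\alpha\in M\setminus R:\mu_\alpha(A)>0\}.
\]
This set need not have a first element. The guards are designed to repair this.

Let $X\subseteq M\setminus R$ be countably infinite. Call $X$ a \emph{$\delta$-set} if it follows $K_\delta$ and, for each $\delta'<\delta$, only finitely many of its members follow $K_{\delta'}$. There is at most one such $\delta$. Call $X$ \emph{separated} if there are disjoint events $D_\alpha\subseteq H_\alpha$, $\alpha\in X$, such that, for every $Y\subseteq X$ and every free $\beta$, the union $D_Y=\bigcup_{\alpha\in Y}D_\alpha$ satisfies
\begin{equation}\label{separated}
\mu_\beta(D_Y)=1\ \text{ if }\beta\in Y,\qquad\mu_\beta(D_Y)=0\ \text{ if }\beta\notin Y.
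\end{equation}
Both properties pass to infinite subsets.

\begin{lemma}\label{extraction}
Suppose that $A^0\notin p$ and $T(A)$ is infinite. There is $\delta<\theta$ such that all but finitely many members of $T(A)$ follow $K_\delta$, and $T(A)$ contains a separated $\delta$-set.
\end{lemma}

\begin{proof}
Let the \emph{rank} of $\alpha\in M$ be the least $\delta$ such that $\alpha$ follows $K_\delta$. Then $\alpha$ follows $K_\delta$ exactly when its rank is at most $\delta$.

Let $C$ be a countable set of coordinates that determines $A$. If $r(\alpha)\notin C$, then $q[r(\alpha),k]\in A$ exactly when $q\in A^0$, and so $\mu_\alpha(A)=0$. Thus $r$ maps $T(A)$ into $C$. Levels of positive rank exist only if $\theta>1$, and they precede $R$. By Lemma \ref{skeleton}(d), only countably many of them lie in $T(A)$. So the ranks occurring in $T(A)$ form a countable set, which is bounded below $\theta$ by Lemma \ref{skeleton}(a).

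Let $\delta$ be least such that all but finitely many members of $T(A)$ have rank at most $\delta$. If infinitely many have rank exactly $\delta$, any countably infinite set of these is a $\delta$-set. Otherwise $\delta>0$ and, by minimality, for each $\delta'<\delta$ infinitely many members have rank strictly between $\delta'$ and $\delta$. As only countably many ranks occur, there is a sequence in $T(A)$ whose ranks increase strictly and are cofinal in $\delta$. Its terms form a $\delta$-set. In either case call the $\delta$-set $X$.

We now shrink $X$ and find events $H'_\alpha\subseteq H_\alpha$, $\alpha\in X$, with $\mu_\alpha(H'_\alpha)=1$, such that each $\Pi_\beta$ meets only finitely many of them. If $r$ takes infinitely many values on $X$, shrink $X$ so that $r$ is injective on it, and take $H'_\alpha=H_\alpha$.

Otherwise shrink $X$ so that $r$ has a constant value $\rho$ on it. By compactness of $\{0,1\}^\N$, we may also assume that the distinct points $z_\alpha$, $\alpha\in X$, form a sequence converging to a point $z$ different from all of them. Put
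\[
H'_\alpha=\{(q,x):x(\rho)\in N_\alpha\setminus N(z)\}.
\]
Suppose that $N_\beta$ meets $N_\alpha\setminus N(z)$. Then $z_\beta\ne z$, and $z_\alpha$ differs from $z$ at the first place where $z_\beta$ does. By convergence, this happens for only finitely many $\alpha$, as required.

Enumerate $X$, and obtain $D_\alpha$ from $H'_\alpha$ by removing the finitely many $H'_{\alpha'}$ listed before it. By Lemma \ref{elementary}(a), $\mu_\alpha(D_\alpha)=1$. If $\beta\notin Y$, then $D_Y\cap\Pi_\beta$ is covered by finitely many $\mu_\beta$-null events. So \eqref{separated} holds.
\end{proof}

Among all separated $\delta$-sets, with $\delta<\theta$ varying, choose a maximal almost disjoint family $\mathcal X$. Then $|\mathcal X|\le\kappa^{\aleph_0}=\kappa$. Since $\kappa\ge\cc$, each $K_\delta$ contains $\kappa$ disjoint copies of $\cc$. So we can assign pairwise disjoint copies $G_X$ of $\cc$ to the sets $X\in\mathcal X$, with $G_X\subseteq K_\delta$ when $X$ is a $\delta$-set. The members of the $G_X$ are the guards. For each free level $\alpha$ that is not a guard, put $P_\alpha=\mu_\alpha$. The measures $\mu_\alpha$ remain defined for all free $\alpha$, so what follows is not circular.

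Fix $X\in\mathcal X$ and events $D_\alpha$ as in \eqref{separated}. The set $\Pi_X=\bigcup_{\alpha\in X}\Pi_\alpha$ is countable. We can therefore list events $(B_\gamma)_{\gamma\in G_X}$, with repetitions allowed, so that:
\begin{itemize}
\item each $T(B_\gamma)\cap X$ is infinite;
\item every event $A$ with $T(A)\cap X$ infinite has the same trace on $\Pi_X$ as some $B_\gamma$.
\end{itemize}
By recursion along $G_X$, choose an infinite $Y_\gamma\subseteq T(B_\gamma)\cap X$ belonging to no earlier $\mathcal U_{\gamma'}$, and a nonprincipal ultrafilter $\mathcal U_\gamma$ on $X$ containing $Y_\gamma$. Such a $Y_\gamma$ exists. Indeed, there are $\cc$ almost disjoint candidates, and each of the fewer than $\cc$ earlier ultrafilters contains at most one of them. Define
\[
P_\gamma(A)=\lim_{\alpha\to\mathcal U_\gamma}\frac{\mu_\alpha(A\cap B_\gamma)}{\mu_\alpha(B_\gamma)},
\]
where $\alpha$ ranges over $Y_\gamma$. Since $\mathcal U_\gamma$ is nonprincipal,
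\begin{equation}\label{guard}
P_\gamma(A)>0\quad\Longrightarrow\quad T(A)\cap X\in\mathcal U_\gamma\quad\Longrightarrow\quad T(A)\cap X\text{ is infinite}.
\end{equation}

The probability $P_\gamma$ is convex-valued. Given $A$ and $t\in[0,1]$, choose for each $\alpha\in X$ an event $A_\alpha\subseteq A\cap B_\gamma\cap D_\alpha$ with $\mu_\alpha(A_\alpha)=t\mu_\alpha(A\cap B_\gamma)$. The $D_\alpha$ are disjoint and $\mu_\alpha(D_\alpha)=1$, so the event $\bigcup_\alpha A_\alpha$ has probability $tP_\gamma(A)$ under $P_\gamma$.

\subsection{Verification}

\begin{lemma}\label{tops}
Every level has a top event.
\end{lemma}

\begin{proof}
The base levels form an initial segment, and their top events come from Lemma \ref{base}. Suppose $\alpha$ is neither a base level nor a guard. Then $T(H_\alpha)\subseteq\{\alpha\}$, so no guard charges $H_\alpha$, by \eqref{guard}. By Lemma \ref{elementary}(a), $H_\alpha$ is a top event.

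For a guard $\gamma\in G_X$, take $E=D_{Y_\gamma}$. By \eqref{separated}, $P_\gamma(E)=1$ and $T(E)=Y_\gamma$. We check each kind of earlier level.
\begin{itemize}
\item Base levels do not charge $E$, since $E^0=\emptyset$.
\item No reserved level precedes $\gamma$.
\item A free level $\beta<\gamma$ is not in $X$. If it is not a guard, then $P_\beta(E)=0$ by \eqref{separated}.
\item Guards in $G_{X'}$, for $X'\ne X$, do not charge $E$, by \eqref{guard} and almost disjointness.
\item Earlier guards $\gamma'\in G_X$ do not charge $E$, by \eqref{guard} and $Y_\gamma\notin\mathcal U_{\gamma'}$.\qedhere
\end{itemize}
\end{proof}

Call an event $A$ \emph{tame} if the levels charging it are well-ordered, or if there is a level $\gamma$ with $P_\gamma(A)=1$ such that the levels $\alpha\le\gamma$ charging it are well-ordered.

\begin{lemma}\label{tame}
Every event with $A^0\notin p$ is tame. If $W$ is infinite, every event is tame.
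\end{lemma}

\begin{proof}
A finite union of well-ordered subsets of $L$ is well-ordered. Let $A^0\notin p$. If $T(A)$ is finite, no guard charges $A$. All charging levels then lie in $W\cup R\cup T(A)$, which is well-ordered.

Suppose $T(A)$ is infinite, and take $\delta$ and a separated $\delta$-set inside $T(A)$ from Lemma \ref{extraction}. By maximality of $\mathcal X$, this set has infinite intersection with some $X\in\mathcal X$, which must also be a $\delta$-set. Choose $\gamma\in G_X\subseteq K_\delta$ such that $B_\gamma$ and $A$ have the same trace on $\Pi_X$. Then $P_\gamma(A)=1$.

All but finitely many members of $T(A)$ follow $K_\delta$. For $\delta'>\delta$, only finitely many members of a $\delta'$-set do. Hence every $\delta'$-set has finite intersection with $T(A)$, and by \eqref{guard} no guard in $K_{\delta'}$ charges $A$. The reserved levels, and the sets $K_{\delta'}$ with $\delta'<\delta$, follow $\gamma$. So the levels $\alpha\le\gamma$ that charge $A$ lie in the union of $W$, $K_\delta$ and a finite part of $T(A)$. Thus $A$ is tame.

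Finally, suppose $A^0\in p$ and $W$ is infinite. Lemma \ref{base} gives a base level at which $A$ has probability one, and this level has finitely many predecessors.
\end{proof}

\begin{proof}[Proof of Theorem \ref{realization}]
All $P_\alpha$ are convex-valued, and (S1) is Lemma \ref{tops}. Let $A$ be nonempty. If $A^0\in p$, a base level charges $A$, and $V$ is a well-ordered initial segment. If $A^0\notin p$, then $A$ is tame, and it is charged by Lemma \ref{elementary}(b). In both cases it has a first charging level, so (S2) holds.

Fix nonconstant, ordinally equivalent indices $u_\alpha$, and acts $f,g$ with some $\Delta_\alpha(f,g)\ne0$. Let $A^+$ be the event where $f$ gives the strictly better outcome, and $A^-$ the event where $g$ does. These events do not depend on $\alpha$. They are disjoint, so $(A^+)^0$ and $(A^-)^0$ are not both in $p$. Exchanging the acts if necessary, we may assume by Lemma \ref{tame} that $A^-$ is tame.

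Call $\alpha$ negative or positive according to the sign of $\Delta_\alpha(f,g)$. Every negative level charges $A^-$, and every level with $P_\alpha(A^-)=1$ is negative. By tameness, there is no negative level or there is a first one. If there is none, or if a positive level precedes the first one, then $f$ leads $g$. Otherwise $g$ leads $f$. By Lemma \ref{transitive}, $\succsim$ is a weak order.

If $W$ is infinite, $A^+$ is tame as well. Then the positive levels, if there are any, also have a first element. So the model is decisive.
\end{proof}

\end{document}
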